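# A Short Proof of the Least Squares Sampling Theorem for Correlated Signals, with a Corrected Failure Probability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahmed and Shamshad acquire $M$ signals, bandlimited to $W/2$ and close to an unknown $R$-dimensional subspace, using $\Delta$ Gaussian mixtures and $M$ modulated channels sampled at rate $\Omega$. We give a short, complete proof of their error bound for least squares reconstruction. For $\beta\ge1$, coherence $\mu_0^2$, $\Delta\ge 32R$ and $\Omega\ge48\beta\mu_0^2R\log W$, the squared error is at most a constant times $W/\Omega$ times that of the best rank-$R$ approximation, with probability at least $1-W^{-\beta}-3e^{-\Delta}$. This removes one term from their bound and one logarithm from their rate.**

**The published probability $1-\mathcal O(W^{-\beta})$ follows if, in addition, $\Delta\ge\beta\log W$ or the ensemble has rank at most $R$. An example shows that it is false without some such restriction.**

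## I. Introduction

This paper gives a simpler proof of the sampling theorem for correlated signals in [1, Theorem 1], credited there to [2]. The theorem says that an incoherent ensemble can be stably reconstructed from sub-Nyquist samples by two truncated singular value decompositions (SVDs) and a small least squares program.

The argument outlined in [1] bounds singular values of four random matrices, one of them by the matrix Bernstein inequality. It then invokes a structural theorem for the randomized SVD [5] twice, and finishes with a stability lemma whose proof is to be adapted from [6].

We replace the structural theorem and the stability lemma with two observations. First, a truncated SVD fits the samples at least as well as the true rank-$R$ component does. Second, the least squares error, measured from that component, has its columns in a subspace of dimension at most $2R$ that is *independent of the Gaussian mixing matrix*. The triangle inequality does the rest. The two probability estimates that we need are proved in full, with no appeal to a matrix concentration theorem.

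The statement in [1] needs one correction. Its proof outline uses a Gaussian estimate that fails with probability $e^{-\Delta}$, but this term is missing from the theorem. We retain it, and show that a term of this kind is unavoidable.

Sections II–V fix the model and the estimator. Section VI states the theorem and Section VII proves it. Section VIII examines the failure probability, and Section IX discusses earlier work.

## II. Signal Model

As in [1], the ensemble consists of real periodic signals $x_1(t),\dots,x_M(t)$ on $[0,1)$, bandlimited to $W/2$, with $W\ge2$. It is determined by the real $M\times W$ matrix
$$H[m,n]=\int_{(n-1)/W}^{n/W}x_m(t)\,dt .$$
Correlation means that $H$ is close to rank $R\le\min(M,W)$. Fix a best rank-$R$ approximation $H_R=U_R\Sigma_RV_R^*$ and put
$$E=H-H_R .$$
The proof applies to any fixed real matrix $H$. Throughout, $\|\cdot\|$ is the Frobenius norm (the Euclidean norm for vectors), logarithms are natural, and $c$ denotes an absolute constant.

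## III. System in Discrete Form

Let $\Omega$ divide $W$, and split $\{1,\dots,W\}$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_\Omega$ of length $W/\Omega$. Let $d_1,\dots,d_W$ be independent uniform signs. The modulator and integrator act through the $\Omega\times W$ matrix $\Phi_1$ with $\Phi_1[j,k]=d_k$ for $k\in\mathcal B_j$, and zeros elsewhere. The mixer acts through a $\Delta\times M$ standard Gaussian matrix $\Phi_2$, independent of $\Phi_1$. After a known invertible transformation, the samples are
$$Y_1=H\Phi_1^*,\qquad Y_2=\Phi_2H .$$

Write $\Psi=\Phi_2/\sqrt\Delta$ and $\rho=\sqrt{W/\Omega}\ge1$. Since $\Phi_1\Phi_1^*=\rho^2I$, every matrix $A$ with $W$ columns obeys
$$\|A\Phi_1^*\|\le\rho\|A\|. \tag{1}$$

## IV. Recovery Algorithm: Least Squares

Let $U_1\in\mathbb R^{M\times R}$ hold $R$ leading left singular vectors of $Y_1$, and let $V_2\in\mathbb R^{W\times R}$ hold $R$ leading right singular vectors of $Y_2$. Each is computed from its own sample matrix, with ties broken by a fixed rule. The estimate of [1] is $\hat H=U_1\hat QV_2^*$, where
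$$\hat Q\in\underset{Q\in\mathbb R^{R\times R}}{\operatorname{argmin}}\ \|U_1QV_2^*\Phi_1^*-Y_1\|^2+\|\Phi_2U_1QV_2^*-Y_2\|^2 .$$
Equivalently, $\hat H$ minimizes $N(Z-H)$ over all $Z=U_1QV_2^*$, where $N$ is the seminorm
$$N(A)=\big(\|\Psi A\|^2+\Delta^{-1}\|A\Phi_1^*\|^2\big)^{1/2}.$$
Besides the triangle inequality, we use only that
$$\|\Psi A\|\le N(A)\le\|\Psi A\|+\|A\Phi_1^*\|. \tag{2}$$

## V. Incoherence

Let $v_1^*,\dots,v_W^*$ be the rows of $V_R$, so that $\sum_kv_kv_k^*=I$. The coherence is
$$\mu_0^2=\frac WR\max_k\|v_k\|^2 .$$

## VI. Sampling Theorem

**Theorem 1.** *Fix $\beta\ge1$ and suppose that*
$$\Delta\ge32R,\qquad \Omega\ge48\beta\mu_0^2R\log W. \tag{3}$$
*For each $\tau\ge3$, with probability at least $1-W^{-\beta}-3\tau^{-\Delta/4}$,*
$$\|\hat H-H\|\le23\,\tau^4\sqrt{W/\Omega}\ \|H-H_R\| .$$

The bound asserted in [1], under $\Delta\ge cR$ and $\Omega\ge c\beta\mu_0^2R\log^2W$, is
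$$\|\hat H-H\|^2\le c\Big(1+\frac M\Delta+\frac W\Omega\Big)\|H-H_R\|^2. \tag{4}$$
For a large enough constant, those hypotheses imply (3). Taking $\tau=e^4$ and $\tau=3W^{4\beta/\Delta}$, respectively, gives the two parts of the following.

**Corollary 1.** *Assume (3).*

*(a) The bound (4) holds, even without the terms $1+M/\Delta$, with probability at least $1-W^{-\beta}-3e^{-\Delta}$. This is at least $1-4W^{-\beta}$ when $\Delta\ge\beta\log W$.*

*(b) With probability at least $1-4W^{-\beta}$,*
$$\|\hat H-H\|^2\le c\,W^{32\beta/\Delta}\,\frac W\Omega\,\|H-H_R\|^2 .$$
*In particular, $\hat H=H$ with this probability if $\operatorname{rank}H\le R$.*

The net sampling rate under (3) is $\Delta W+M\Omega\ge32RW+48\beta\mu_0^2RM\log W$. Requiring $\Delta\ge\beta\log W$ costs about $\beta W\log W$ more samples per second at most. For fixed $\beta$, this is within the overall rate $RW\log^2W$ quoted in [1].

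## VII. Proof of Theorem 1

We use three classical facts.

- *Eckart–Young* [7]. If $U$ holds $R$ leading left singular vectors of $Y$, then $\|(I-UU^*)Y\|\le\|Y-B\|$ for every $B$ of rank at most $R$. The transposed statement holds for right singular vectors.
- *Golden–Thompson* [8], [9]. For real symmetric $A$ and $B$, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.
- *Nets* [10, Lemma 5.2]. The unit sphere of $\mathbb R^k$ contains an $\varepsilon$-net of at most $(1+2/\varepsilon)^k$ points.

### Bounds on the singular values

**Lemma 1.** *With probability at least $1-R\exp\big(-\Omega/(24\mu_0^2R)\big)$, we have $\sigma_{\min}(\Phi_1V_R)\ge1/2$.*

*Proof.* Put $\delta=\mu_0^2R/\Omega$ and
$$z_j=\sum_{k\in\mathcal B_j}d_kv_k,\qquad S_j=\mathbb E\,z_jz_j^*=\sum_{k\in\mathcal B_j}v_kv_k^* .$$
The $z_j^*$ are the rows of $\Phi_1V_R$ and are independent. Also $\sum_jS_j=I$ and $\operatorname{tr}S_j\le\delta$.

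Expanding the fourth power gives $\mathbb E(\sum_ka_kd_k)^4\le3(\sum_ka_k^2)^2$. Hence, by Cauchy–Schwarz, for every $x\in\mathbb R^R$,
$$x^*\,\mathbb E(z_jz_j^*)^2\,x=\sum_{i=1}^R\mathbb E\big[z_j[i]^2(x^*z_j)^2\big]\le\sum_{i=1}^R3S_j[i,i]\;x^*S_jx\le3\delta\,x^*S_jx .$$
The matrices $T_j=(\tfrac12S_j-z_jz_j^*)/(6\delta)$ therefore satisfy $T_j\preceq I$ and
$$\mathbb E\,T_j^2=\frac{\mathbb E(z_jz_j^*)^2-\frac34S_j^2}{36\delta^2}\preceq\frac{S_j}{12\delta}=-\mathbb E\,T_j .$$
Since $e^s\le1+s+s^2$ for $s\le1$, it follows that $\mathbb E\,e^{T_j}\preceq I$. Golden–Thompson and independence now give
$$\mathbb E\operatorname{tr}e^{T_1+\dots+T_j}\le\operatorname{tr}\big(\mathbb E\,e^{T_1+\dots+T_{j-1}}\ \mathbb E\,e^{T_j}\big)\le\mathbb E\operatorname{tr}e^{T_1+\dots+T_{j-1}}\le\dots\le R .$$
If $\sigma_{\min}(\Phi_1V_R)<1/2$, then $\sum_{j=1}^\Omega T_j=(\tfrac12I-V_R^*\Phi_1^*\Phi_1V_R)/(6\delta)$ has an eigenvalue above $1/(24\delta)$. By Markov's inequality, this has probability at most $Re^{-1/(24\delta)}$. □

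**Lemma 2.** *Let $\Delta\ge32R$ and $\tau\ge3$, and fix a subspace $\mathcal U\subset\mathbb R^M$ of dimension at most $2R$. With probability at least $1-3\tau^{-\Delta/4}$, both $\|\Psi E\|\le\tau\|E\|$ and*
$$\frac{\|A\|}{2\tau}\le\|\Psi A\|\le2\tau\|A\|\quad\text{for all }A\text{ with columns in }\mathcal U. \tag{5}$$

*Proof.* For a unit vector $x$, the variable $\Delta\|\Psi x\|^2$ is chi-square with $\Delta$ degrees of freedom. Thus $\mathbb E\,e^{s\Delta\|\Psi x\|^2/2}=(1-s)^{-\Delta/2}$ for $s<1$. Markov's inequality with $s=1/2$ and $s=-\tau^2$ gives
$$\mathbb P(\|\Psi x\|>\tau)\le(2e^{-\tau^2/2})^{\Delta/2}\le\tau^{-\Delta/2},\qquad \mathbb P(\|\Psi x\|<1/\tau)\le(e/\tau^2)^{\Delta/2}\le\tau^{-\Delta/2}.$$
If $E\neq0$, then $\|\Psi E\|^2/\|E\|^2$ is a convex combination of such variables $\|\Psi x\|^2$. By convexity of the exponential, the first bound also applies to $\mathbb P(\|\Psi E\|>\tau\|E\|)$.

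Take a $1/(4\tau^2)$-net of the unit sphere of $\mathcal U$ with at most $(9\tau^2)^{2R}\le\tau^{8R}\le\tau^{\Delta/4}$ points. Except with probability $3\tau^{-\Delta/4}$, the bound for $E$ holds and $1/\tau\le\|\Psi x\|\le\tau$ on the net. The maximum $K$ of $\|\Psi x\|$ on the sphere then obeys $K\le\tau+K/(4\tau^2)$, so $K\le2\tau$. The minimum is at least $1/\tau-K/(4\tau^2)\ge1/(2\tau)$. Applying these bounds to each column of $A$ proves (5). □

### The reconstruction error

*Proof of Theorem 1.* Let $\mathcal U$ be the span of the columns of $U_1$ and $H_R$. It has dimension at most $2R$ and depends only on $\Phi_1$, so Lemma 2 applies conditionally on $\Phi_1$. By (3), Lemma 1 fails with probability at most $RW^{-2\beta}\le W^{-\beta}$. The conclusions of both lemmas thus hold with the probability stated in the theorem, and we assume them from now on.

*Step 1: the truncated SVDs.* Put
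$$E_1=(I-U_1U_1^*)H_R,\qquad E_2=H_R(I-V_2V_2^*).$$
Both have their columns in $\mathcal U$. Since $H_R\Phi_1^*=Y_1-E\Phi_1^*$ has rank at most $R$, Eckart–Young and (1) give
$$\|E_1\Phi_1^*\|\le\|(I-U_1U_1^*)Y_1\|+\|E\Phi_1^*\|\le2\|E\Phi_1^*\|\le2\rho\|E\| .$$
The same argument on the other side, with $\Psi H_R=Y_2/\sqrt\Delta-\Psi E$, gives
$$\|\Psi E_2\|\le2\|\Psi E\|\le2\tau\|E\| .$$
The rows of $E_1$ lie in the row space of $V_R^*$. So Lemma 1 and (5), respectively, yield
$$\|E_1\|\le4\rho\|E\|,\qquad\|E_2\|\le4\tau^2\|E\| .$$

*Step 2: least squares.* The matrix $Z=U_1U_1^*H_RV_2V_2^*$ is feasible for the least squares program, and
$$H-Z=E+E_1+U_1U_1^*E_2 .$$
By (1), (2), Lemma 2 and Step 1,
$$N(E)\le(\tau+\rho)\|E\|,\qquad N(E_1)\le(8\tau+2)\rho\|E\|,\qquad N(U_1U_1^*E_2)\le(2\tau+\rho)\,4\tau^2\|E\| .$$
The columns of $\hat H-H_R$ lie in $\mathcal U$, and $N(\hat H-H)\le N(Z-H)$. Therefore
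$$\begin{aligned}
\frac{\|\hat H-H_R\|}{2\tau}&\le N(\hat H-H_R)\le N(Z-H)+N(E)\\
&\le2N(E)+N(E_1)+N(U_1U_1^*E_2)\\
&\le(8\tau^3+4\tau^2+10\tau+4)\,\rho\|E\|\le11\tau^3\rho\|E\| ,
\end{aligned}$$
where we used $\rho\ge1$ and $\tau\ge3$. Hence $\|\hat H-H\|\le22\tau^4\rho\|E\|+\|E\|\le23\tau^4\rho\|E\|$. □

## VIII. The Failure Probability

Nothing in this section is needed for Theorem 1. We first show that the probability printed in [1] cannot hold under its hypotheses alone.

**Proposition 1.** *Let $R=1$, $M\ge2$ and $\sigma>1$. Let $v=W^{-1/2}(1,\dots,1)^*$, let $w$ be a unit vector orthogonal to $v$, and put $H=\sigma e_1v^*+e_2w^*$, where $e_1,e_2$ are coordinate vectors. Then $\mu_0=1$, $\|H-H_R\|=1$, and for every $\Delta$ and $\Omega$,*
$$\mathbb P\big(\|\hat H-H\|^2\ge\tfrac34\sigma^2\big)\ge\tfrac12(2\sigma)^{-\Delta}.$$

*Proof.* The first two claims hold because $H_R=\sigma e_1v^*$. Let $g_1,g_2$ be the first two columns of $\Phi_2$, so that $Y_2v=\sigma g_1$ and $Y_2w=g_2$. The top singular value $s$ of $Y_2$ obeys $s\ge\|g_2\|$ and $s|V_2^*v|\le\|Y_2v\|=\sigma\|g_1\|$.

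On the event $\|g_2\|>2\sigma\|g_1\|$, we thus have $|V_2^*v|\le1/2$. The first row of $\hat H$ is a multiple of $V_2^*$, so its squared distance from $\sigma v^*$ is at least $\frac34\sigma^2$. The density of $2\sigma g_1$ is everywhere at least $(2\sigma)^{-\Delta}$ times that of $g_1$. The event therefore has probability at least $(2\sigma)^{-\Delta}\,\mathbb P(\|g_2\|>\|g_1\|)=\frac12(2\sigma)^{-\Delta}$. □

A constant signal and a sinusoid produce such an $H$. Take $M=2\Delta$ and $\Omega=W/2$, so that the right side of (4) is $5c$, and fix $\sigma>1$ with $\frac34\sigma^2>5c$. Then (4) fails with probability at least $\frac12(2\sigma)^{-\Delta}$, whatever the value of $W$. For fixed $\Delta$ this is not $\mathcal O(W^{-\beta})$, although the hypotheses of [1] hold once $\Delta$ and $W$ are large enough. In this example, failure probability $\mathcal O(W^{-\beta})$ forces $\Delta\gtrsim\beta\log W$, as in Corollary 1(a).

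**Remark.** Well below the Nyquist rate, the printed probability does hold with bounded $\Delta$. The proof needs (1) only for $A=E$ and $A=E_2$, since $\|U_1U_1^*E_2\Phi_1^*\|\le\|E_2\Phi_1^*\|$. Both matrices are independent of $\Phi_1$.

For fixed $A\ne0$, the ratio $\|A\Phi_1^*\|^2/\|A\|^2$ is a convex combination of squares of sums $\xi=\sum_ka_kd_k$ with $\sum_ka_k^2=1$. With $g$ an independent standard normal,
$$\mathbb E\,e^{\xi^2/4}=\mathbb E\,e^{g\xi/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2 .$$
By convexity and Markov's inequality, we may use $\rho^2=4\beta\log W$ in the proof, at an extra failure probability of $2\sqrt2\,W^{-\beta}$. As in Corollary 1(b), it follows that under (3), the bound (4) holds with probability at least $1-7W^{-\beta}$ whenever
$$\beta\,W^{32\beta/\Delta}\log W\le W/\Omega .$$
For fixed $\beta$ and $\epsilon>0$, this covers $\Omega\le W^{1-\epsilon}$ and $\Delta\ge64\beta/\epsilon$ for all large $W$.

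## IX. Related Work and Our Contribution

The architecture, the estimator and the bound (4) are due to Ahmed [2] and to Ahmed and Shamshad [1]. They follow work of Ahmed and Romberg on reconstruction by nuclear norm minimization [3]. Our comparison is with the outline in [1], which defers the details; we have not seen the text of [2]. A later theorem for sparse and correlated signals [4] asks for at least $c(R+\beta\log W)$ mixed channels, in line with the correction made here.

Wagner and Zuk [13] analyze a closely related estimator, a truncated SVD followed by one-sided least squares, when both measurement matrices are Gaussian. Their failure probability is also exponential in the sketch size.

The individual techniques in our proof are known:

- The Golden–Thompson iteration in Lemma 1 is due to Ahlswede and Winter [12]. Compensating each summand so that its exponential has mean at most $I$ is Oliveira's idea [11].
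- Lemma 2 is the usual net argument [10].
- Conditioning on one sketch to analyze the other appears in Tropp, Yurtsever, Udell and Cevher [14].
- Comparison with a feasible point is standard for sketched regression [15], and combining Eckart–Young with the triangle inequality is folklore.
- Camaño, Epperly, Meyer and Tropp [16] emphasize that a lower singular value bound is often all that a structured sketch needs.

Our contribution is the two-step argument of Section VII, which puts these techniques to work on the estimator of [1]. It needs neither the normal equations nor an upper bound on $\sigma_{\max}(\Phi_1V_R)$ beyond the trivial one (1). It also treats the rank-$R$ truncation directly, whereas [5, Theorem 9.1] concerns the projector onto the full range of a sketch. The Gaussian matrix acts only on $E$ and on the subspace $\mathcal U$, which is why the term $M/\Delta$ disappears.
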